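# Secure Best Arm Identification When the Copycat Also Sees the Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider best arm identification in a Gaussian linear bandit of dimension $d$, watched by a copycat who sees every arm played and also measures every reward. Her noise is independent of the player's and has $\sigma^2$ times its variance. The player has no key and no private link. When $\sigma\le1$, non-adaptive algorithms hide nothing, and uncoded algorithms on orthogonal arms hide only $o(\log d)$ bits.

We show that adaptive coded arms provide secrecy for every $\sigma>0$ when the parameter vector is sparse. For orthogonal arms with one nonzero mean, the optimal equivocation after $T$ pulls is, to first order,
$$\frac T2\log\frac{1+\sigma^2}{1+\sigma^2d^{-2/T}}.$$
With $s$ nonzero means and an unrestricted budget it is $\min\{1,s\sigma^2/(1+\sigma^2)\}\log d$, except possibly for two values of $s$. Thus a few runner-up arms suffice to hide almost all of the best arm's index from an observer whose measurements are better than the player's. For arbitrary arm sets of polynomial size $K$, we reduce the leakage to an $O(1/s)$ fraction of $\log K$.

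## I. Introduction

In a multi-armed bandit problem, a player learns about an unknown environment by choosing actions and observing noisy rewards. Best arm identification is the version in which only the final decision matters. After a period of experimentation, the player has to name the action with the highest expected reward.

Experiments are often public. Cohen and Günlü [1] consider a seller who tries out product variations while a competitor, the *copycat*, watches which variations are offered. They propose *coded arms*, that is, linear combinations of arms, so that the experiments do not point to the seller's favorite. Their copycat never sees a reward.

A competitor who can see a product on the market can usually also survey the response to it, and her survey may be the more accurate one. It is then not enough to disguise the choice of experiments. The experiments must inform the player without informing someone who measures the same quantities with less noise. We ask whether this is possible, and how much can be hidden.

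### A. Main Contributions

Let $\sigma^2$ be the ratio of the copycat's noise variance to the player's, and put
$$\gamma=\frac{\sigma^2}{1+\sigma^2}.$$
We study parameter vectors with $s$ nonzero entries as $d$ grows.

For orthogonal arms and $s=1$, we find the exact first-order trade-off between budget and equivocation (Theorem 1). With a large budget, the hidden fraction of $\log d$ is $\gamma$. For general $s$ it is $\min\{1,s\gamma\}$ whenever $|s-1/\gamma|\ge1$, and our bounds differ by at most $\gamma/4$ otherwise (Theorem 2). For example, against a copycat whose noise equals the player's, half of the index can be hidden when $s=1$, and almost all of it when $s\ge3$. Theorem 3 treats arbitrary arm sets.

For $\sigma\le1$, the hidden fraction drops to zero if either coding or adaptivity is removed. Adaptivity is the cause of the leakage in [1], but here it is needed for secrecy. The gain does not come from amplifying the signal. The large-budget rates are also achieved with arms of norm at most one, by algorithms that remain correct on all parameter vectors with a given gap (Corollary 1).

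The algorithm hides each block of rewards among random decoys. Every arm then receives new weights, computed from the point that would be the true block if that arm were the best. This runs a feedback code through the bandit, although the feedback reveals almost nothing.

### B. Related Work

Fixed-budget identification in linear bandits is treated in [2], on which [1] builds. Private sequential learning [3]–[5] also hides a learner's conclusion from an observer of her queries.

The closest model to ours is the evasive active hypothesis testing of Chang and Bloch [6], where the eavesdropper has noisy observations of her own; see also the numerical study [7]. The analysis in [6] concerns error exponents for a fixed set of hypotheses. We require the eavesdropper to fail with probability tending to one, even when she outputs a long list. Secure adaptive group testing [8] lets the eavesdropper see some outcomes, but uses a privately randomized design and a private feedback link. Our design is entirely public.

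Maurer [9] and Ahlswede and Csiszár [10] showed that public discussion can overcome an eavesdropper's advantage. Gündüz, Brown and Poor [12] showed that the Schalkwijk–Kailath scheme [11] is secure when the eavesdropper sees the feedback only through noise. Learned feedback codes against a less noisy eavesdropper appear in [13]. Those settings have a cooperating transmitter. A bandit cannot draw a key or receive a private message, since its mean response is a public function of the parameter.

Several of our ingredients are borrowed. The recursion is that of [11] with a different gain. Decoding feedback with the sender's state as side information appears in [14]. The decoys are a Poisson form of random binning, in the spirit of [15], [16]. The converse combines the secret-key bound of [9], [10] with the entropy power argument of [17]. Theorems 2 and 3 use ideas from cooperative jamming [18], entropic security [19] and privacy amplification [20].

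## II. Problem Statement

Logarithms are natural, $x^+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. We write w.h.p. for "with probability tending to one as $d\to\infty$."

### A. Linear Bandits with Two Observers

The arms $\mathcal A=\{a(1),\dots,a(K)\}$ span $\mathbb R^d$. The best arm is $i^*=\arg\max_i a(i)^T\theta^*$, with ties broken by a fixed rule. A coded arm is any linear combination of arms, hence any vector in $\mathbb R^d$. As in [1], the learner is Leah and the copycat is Chloe.

At time $t\le T$, Leah chooses a coded arm $a_t$ using her past rewards and a private random seed. Leah and Chloe observe, respectively,
$$X_t=a_t^T\theta^*+\eta_t,\qquad Z_t=a_t^T\theta^*+\xi_t .$$
Here $\eta_t\sim N(0,1)$ and $\xi_t\sim N(0,\sigma^2)$ are all independent, and $0<\sigma<\infty$. Leah outputs $\hat i$, with error probability $P_e=P(\hat i\ne i^*)$.

Chloe knows the algorithm and has unlimited computing power. Her view is $\mathsf V=(a_t,Z_t)_{t\le T}$.

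### B. Sparse Instances

Fix nonzero numbers $\mu_1>\dots>\mu_s$ with $\mu_1>0$. In the *sparse instance*, $\theta^*$ has these values at $s$ uniformly random distinct coordinates and is zero elsewhere. Chloe knows the values. Leah knows only $s$ and $\sigma$, unless stated otherwise. All these parameters are fixed as $d\to\infty$.

By *orthogonal arms* we mean the standard basis, with $K=d$.

### C. Main Tool for Bounding Leakage

An observation $\mathsf W$ *leaks at most $\ell$* about a secret $U$ if there is a probability measure $Q$, not depending on $U$, such that w.h.p.
$$\log\frac{dP_{\mathsf W|U}}{dQ}(\mathsf W)\le\ell .$$
If $\mathsf W$ arrives in a bounded number of parts, we may apply this definition to each part conditionally on the earlier ones. The densities multiply, so the leaks add. The following standard facts are proved in Appendix A.

**Lemma 1.** *Let $U$ be uniform on $N$ values, and let $\mathsf W$ leak at most $\ell$ about $U$.*

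*(a) A list of size at most $L$ computed from $\mathsf W$ contains $U$ with probability at most $Le^\ell/N+o(1)$.*

*(b) Let $\psi$ be an independent random map into $q$ values, with $P(\psi(u)=\psi(u'))\le1/q$ for $u\neq u'$. If $qe^\ell/N\to0$, then up to total variation $o(1)$, $\psi(U)$ is uniform and independent of $(\psi,\mathsf W)$.*

## III. Learning in the Presence of a Copycat Who Sees the Rewards

Following [1], we measure security by the size of Chloe's list of suspects. We require short lists to fail with probability tending to one.

**Definition 1 (Security Constraint).** Consider the sparse instance with orthogonal arms. A rate $E\ge0$ is *achievable with budget* $\tau\in(0,\infty]$ if there is a sequence of algorithms, with finite $T\le\tau\log d$, such that:

- $P_e\to0$;
- every list $\mathcal A_{Chloe}(\mathsf V)$ of at most $d^E$ arms contains the best arm with probability $o(1)$.

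The *secrecy capacity* $C_s(\tau)$ is the supremum of the achievable rates, or zero if there are none.

Clearly $C_s(\tau)\le1$. At most $d^E$ arms have posterior probability at least $d^{-E}$, and Chloe can list them. Achieving rate $E$ therefore implies
$$H(i^*\mid\mathsf V)\ge(E-o(1))\log d.\tag{1}$$

### A. Example: Non-adaptive Algorithms

Suppose the arms played depend only on Leah's seed, and $\sigma\le1$. Chloe draws a seed from its conditional law given those arms. She adds noise of variance $1-\sigma^2$ to her observations and applies Leah's decision rule. Her error probability is exactly $P_e$. No non-adaptive code is secure, whatever the arm set.

### B. A Bound with Uncoded Arms

Adaptivity alone does not help either.

**Lemma 2.** *For every $s$ and every budget, an algorithm that plays only the original orthogonal arms cannot achieve a rate above $(1-\sigma^{-2})^+$.*

Leah has to pull the best arm about $2\mu_1^{-2}\log d$ times, and Chloe can use these pulls too. The proof is in Appendix B.

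### C. A Bound for All Algorithms

Define
$$f(r)=-\tfrac12\log\left(1-\gamma+\gamma e^{-2r}\right),\qquad F(T,H)=Tf(H/T).$$
The function $f$ is increasing and concave, with $f(0)=0$ and $f'(0)=\gamma$. Hence $F$ increases in both arguments, and $F(\infty,H)=\gamma H$.

**Lemma 3.** *For every arm set, every finitely supported prior on $\theta^*$, and every algorithm with $T$ coded pulls,*
$$H(i^*\mid\mathsf V)\le F\big(T,H(\theta^*)\big)+\log2+P_e\log K.$$
*In particular, $C_s(\tau)\le\min\{1,F(\tau,s)\}$.*

*Proof.* Let $\mathcal G_t$ consist of Leah's seed and both parties' observations before time $t$. Put $r_t=I(\theta^*;X_t,Z_t\mid\mathcal G_t)$, so that
$$\sum_t r_t=I(\theta^*;\mathcal G_{T+1})\le H(\theta^*).$$
Both $\mathsf V$ and $\hat i$ are functions of $\mathcal G_{T+1}$, and $i^*$ is a function of $\theta^*$. By Fano's inequality,
$$H(i^*\mid\mathsf V)\le\sum_t r_t-I(\theta^*;\mathsf V)+\log2+P_e\log K.\tag{2}$$
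Write $h$ for differential entropy. By the chain rule, and because conditioning reduces entropy,
$$I(\theta^*;\mathsf V)\ge\sum_t\big[h(Z_t\mid a_{\le t},Z_{<t})-h(\xi_t)\big]\ge\sum_t\big[h(Z_t\mid\mathcal G_t)-h(\xi_t)\big].\tag{3}$$

Let $\bar X_t=\gamma X_t+(1-\gamma)Z_t$, whose noise has variance $\gamma$. The difference $Z_t-\bar X_t=\gamma(\xi_t-\eta_t)$ has variance $\gamma\sigma^2$ and is uncorrelated with that noise. It is therefore independent of $(\theta^*,\mathcal G_t,\bar X_t)$, and
$$r_t=h(\bar X_t\mid\mathcal G_t)-\tfrac12\log(2\pi e\gamma).$$

The conditional entropy power inequality [21] states that $e^{2h(S+N|G)}\ge e^{2h(S|G)}+e^{2h(N)}$ when $N$ is Gaussian and independent of $(S,G)$. Since $\gamma/\sigma^2=1-\gamma$, it gives
$$h(Z_t\mid\mathcal G_t)-h(\xi_t)\ge\tfrac12\log\big((1-\gamma)e^{2r_t}+\gamma\big)=r_t-f(r_t).$$
Substitute this into (3) and (2), and use $\sum_tf(r_t)\le Tf(H(\theta^*)/T)$. The last claim follows from (1) and $H(\theta^*)\le s\log d$. ∎

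## IV. A Secure Algorithm with Optimal Equivocation

**Theorem 1.** *For every $\sigma>0$ and every finite $\tau>0$,*
$$C_1(\tau)=\frac\tau2\log\frac{1+\sigma^2}{1+\sigma^2e^{-2/\tau}},\qquad\text{and}\qquad C_1(\infty)=\frac{\sigma^2}{1+\sigma^2}.$$

**Theorem 2.** *For every $s\ge2$,*
$$0\le\min\{1,s\gamma\}-C_s(\infty)\le\frac\gamma4\Big(\big(1-|s-1/\gamma|\big)^+\Big)^2.$$
*In particular, $C_s(\infty)=s\gamma$ if $s\le\sigma^{-2}$, and $C_s(\infty)=1$ if $s\ge2+\sigma^{-2}$. Every rate below the stated lower bound is achieved with $O(\log d)$ pulls.*

**Theorem 3.** *Let $\mathcal A$ be any spanning set of $K\le d^\rho$ arms, with $\rho$ fixed. Consider the sparse instance with values known to Leah, and let $s_0$ be an integer with $\rho/\gamma<s_0\le s$. There is an algorithm with $O(\log d)$ pulls for which $P_e\to0$ and*
$$I(i^*;\mathsf V)\le\frac{s_0}{s}\log K+o(\log d).$$

Leah does not have to rely on sparsity for correctness.

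**Corollary 1.** *Fix $\Delta>0$. The rates obtained for $\tau=\infty$ in Theorems 1 and 2 are also achieved by algorithms that use $O(d\log d)$ pulls of norm at most one. Their error probability tends to zero uniformly over all $\theta^*\in\mathbb R^d$ whose two largest entries differ by at least $\Delta$.*

We describe the algorithm and then prove three lemmas, on decoding, leakage and the number of pulls. Theorems 1 and 2 follow. Theorem 3 and Corollary 1 are proved in Appendices C and D.

**The preliminary round.** Let $B=\lceil(\log d)^{1/3}\rceil$ and $n=\lfloor d/B\rfloor$, and fix $B$ disjoint groups of $n$ coordinates. For each group, Leah plays the sum of its basis vectors $B$ times and averages the rewards. This takes $B^2=o(\log d)$ pulls. She keeps the $s$ averages of largest absolute value, sorts them as $\hat\mu_1\ge\dots\ge\hat\mu_s$, and calls their groups $G_1,\dots,G_s$.

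Call the round *good* if, for every $j$, the group $G_j$ contains the coordinate of value $\mu_j$ and $|\hat\mu_j-\mu_j|\le B^{-1/3}$. The nonzero coordinates fall in distinct groups with probability $1-O(1/B)$. All averages are accurate to $B^{-1/3}$ with probability at least $1-2Be^{-B^{1/3}/2}$. So the round is good w.h.p.

We give Chloe all observations from this round and the group of every nonzero coordinate. Call this information $\mathsf V_0$, and condition on a good value of it. All estimates below are uniform over such values. The positions $M_j\in G_j$ of the nonzero coordinates are then independent and uniform, and $\log n=(1-o(1))\log d$.

**The coded rounds.** Algorithm 1 finds the position $M$ in one group $G$, whose estimated value is $\hat\mu$. Its parameters are $\alpha>1$, $b\in[0,1]$ and a large number $R$ of rounds. None depends on $d$. Put
$$\beta=b(\alpha-1/\alpha),\qquad \nu=\alpha-\beta,\qquad\epsilon=B^{-1/4},$$
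$$c_b=(1-b)^2+\frac{b^2}{\sigma^2}=1-2b+\frac{b^2}\gamma,\qquad p=\sigma^2c_b(\alpha^2-1).$$
Note that $c_\gamma=1-\gamma$. Each round has $m$ pulls, where $m$ is the smallest multiple of $\max\{1,s-1\}$ with
$$\big(\sqrt p\,\alpha^{R-1}/8\big)^m\ge n.\tag{4}$$
Thus $m=\Theta(\log d)$ and $\epsilon\sqrt m\to\infty$.

A maximal $t$-separated subset of a ball of radius $t'$ in $\mathbb R^m$ has at least $(t'/t)^m$ points, by comparison of volumes. By (4), we can therefore fix vectors $w_1(i)$, $i\in G$, with
$$\|w_1(i)\|\le\tfrac12\sqrt{pm},\qquad\|w_1(i)-w_1(i')\|\ge4\alpha^{1-R}\sqrt m\quad(i\ne i').\tag{5}$$

The algorithm may also use a *mask* $v\in\mathbb R^m$, known to Leah, with $\|v\|\le\frac12\sqrt{pm}$. The proof of Theorem 2 explains how the other groups supply it. Everywhere else $v=0$.

---

**Algorithm 1: Coded Search with Hidden Feedback**

**Input:** $G$, $\hat\mu$, $\alpha$, $b$, $R$, and the mask $v$.

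For $r=1,\dots,R$:

1. *Play.* For $k=1,\dots,m$, play the coded arm with coefficient $w_r(i)_k/\hat\mu$ on each $i\in G$. If a mask is used, include the coefficients on other groups that contribute $\nu^{r-1}v$. Collect the rewards as $\mathbf X_r\in\mathbb R^m$.
2. *Unmask.* Set $\mathbf Y_r=\mathbf X_r-\nu^{r-1}v$.
3. *Add decoys.* Let $\Pi_r$ be the unordered set consisting of $\mathbf Y_r$ and an independent Poisson process on $\mathbb R^m$ of intensity $\lambda=\big((1+2\epsilon)\sqrt{2\pi e}\big)^{-m}$.
4. *Match.* For every $i\in G$, let $y_r(i)$ be the point of $\Pi_r$ nearest to $w_r(i)$. If it is farther than $(1+\epsilon)\sqrt m$, set $y_r(i)=w_r(i)$ instead.
5. *Update.* For every $i\in G$, set $w_{r+1}(i)=\alpha w_r(i)-\beta y_r(i)$.

**Output:** the $i$ for which $\alpha^{R-1}w_1(i)$ is nearest to $\mathbf Y_R+\beta\sum_{r<R}\alpha^{R-1-r}\mathbf Y_r$.

---

The Schalkwijk–Kailath recursion corresponds to $b=1$. Theorem 1 uses only the fraction $b=\gamma$ of that correction.

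We give Chloe the sets $\Pi_r$. These determine all the weights, so the arms played tell her nothing more. Since $\|w_{r+1}(i)\|\le\nu\|w_r(i)\|+2\beta\sqrt m$, all weights have norm $O(\sqrt m)$. In particular, Leah only needs to draw the decoys in a bounded ball.

The observations in round $r$ are
$$\mathbf Y_r=w_r(M)+\mathbf u_r+\boldsymbol\eta_r,\qquad\mathbf Z_r=w_r(M)+\nu^{r-1}v+\mathbf u_r+\boldsymbol\xi_r.\tag{6}$$
The term $\mathbf u_r$ accounts for the factors $\mu_j/\hat\mu_j=1+O(B^{-1/3})$. It is determined by $w_r(M)$, $v$ and $\mathsf V_0$, and $\|\mathbf u_r\|=o(\epsilon\sqrt m)$. The next two lemmas hold uniformly over $(M,v)$.

**Lemma 4.** *W.h.p., $y_r(M)=\mathbf Y_r$ in every round, and Algorithm 1 outputs $M$.*

*Proof.* Since $\epsilon\sqrt m\to\infty$, w.h.p. $\|\mathbf u_r+\boldsymbol\eta_r\|\le(1+\epsilon)\sqrt m$. A ball of radius $t\sqrt m$ has volume at most $(t\sqrt{2\pi e})^m$. So the expected number of decoys within $(1+\epsilon)\sqrt m$ of $w_r(M)$ is at most
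$$\Big(\frac{1+\epsilon}{1+2\epsilon}\Big)^m\to0.$$
This proves the first claim.

On that event, $w_{r+1}(M)=\alpha w_r(M)-\beta\mathbf Y_r$ in every round, and hence
$$\mathbf Y_R+\beta\sum_{r<R}\alpha^{R-1-r}\mathbf Y_r=\alpha^{R-1}w_1(M)+\mathbf u_R+\boldsymbol\eta_R.$$
The error has norm below $2\sqrt m$, so (5) shows that the output is $M$. ∎

The next lemma is the main step. The decoys are sparse enough for the true arm to be matched with the true rewards, yet dense enough for $\Pi_r$ to leak only $o(m)$.

**Lemma 5.** *The observation $(\Pi_r,\mathbf Z_r)_{r\le R}$ leaks at most*
$$\frac{mR}2\log\big(1+c_b(\alpha^2-1)\big)+o(m)$$
*about $(M,v)$.*

*Proof.* Given $(M,v)$ and the earlier sets, the means in (6) are fixed. Then $\Pi_r$ and $\mathbf Z_r$ are independent of each other and of the earlier observations. We bound their leaks separately.

*The decoy sets.* Take as reference the law of a Poisson process $\Pi$ of intensity $\lambda$. The Mecke formula [22, Theorem 4.1] states that, for measurable $g\ge0$,
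$$\mathbb E\sum_{y\in\Pi}g(y,\Pi)=\lambda\int\mathbb E\,g(y,\Pi\cup\{y\})\,dy.$$
Let $\phi$ be the standard Gaussian density on $\mathbb R^m$. The formula shows that the density of $\Pi_r$ relative to the reference is
$$\lambda^{-1}\sum_{y\in\Pi_r}\phi\big(y-w_r(M)-\mathbf u_r\big).$$
Under the true law, the decoys contribute a term of mean one, which is at most $m$ w.h.p. The true point contributes
$$\lambda^{-1}\phi(\boldsymbol\eta_r)=(1+2\epsilon)^m e^{(m-\|\boldsymbol\eta_r\|^2)/2},$$
which is $e^{o(m)}$ w.h.p. Thus $\Pi_r$ leaks $o(m)$.

*Chloe's rewards.* Put $S_r=w_r(M)+\nu^{r-1}v$. On the event of Lemma 4,
$$S_{r+1}=\nu S_r-\beta(\boldsymbol\eta_r+\mathbf u_r).$$
In particular, the mask changes only the initial state of this recursion. Let $\beta'=\nu-1/\alpha=(1-b)(\alpha-1/\alpha)$, and define a predictor from Chloe's rewards by
$$\hat S_1=0,\qquad\hat S_{r+1}=\nu\hat S_r+\beta'(\mathbf Z_r-\hat S_r).$$
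Its error $D_r=S_r-\hat S_r$ satisfies $\|D_1\|^2\le pm$ and
$$D_{r+1}=D_r/\alpha-\beta\boldsymbol\eta_r-\beta'\boldsymbol\xi_r-(\beta+\beta')\mathbf u_r.$$
The noises of round $r$ are independent of $D_r$, and our choice of $p$ gives
$$p/\alpha^2+\beta^2+\beta'^2\sigma^2=p.$$
By induction and the law of large numbers, w.h.p., for all $r\le R$,
$$\|D_r\|^2\le(p+o(1))m,\qquad\|\mathbf Z_r-\hat S_r\|^2\le(p+\sigma^2+o(1))m.$$

Use $N(\hat S_r,(p+\sigma^2)I)$ as the reference law of $\mathbf Z_r$. It depends only on earlier observations. The logarithm of the density ratio is
$$\frac m2\log\Big(1+\frac p{\sigma^2}\Big)+\frac{\|\mathbf Z_r-\hat S_r\|^2}{2(p+\sigma^2)}-\frac{\|\boldsymbol\xi_r\|^2}{2\sigma^2}.$$
The last two terms sum to at most $o(m)$ w.h.p. Adding over the rounds proves the lemma. ∎

**Lemma 6.** *Fix $\alpha$, $b$ and $\delta>0$. For every sufficiently large $R$, and then large $d$, Algorithm 1 uses at most $(1/\log\alpha+\delta)\log d$ pulls. It leaks at most $(\Lambda(\alpha,b)+\delta)\log d$, where*
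$$\Lambda(\alpha,b)=\frac{\log\big(1+c_b(\alpha^2-1)\big)}{2\log\alpha},\qquad\lim_{\alpha\downarrow1}\Lambda(\alpha,b)=c_b.$$

*Proof.* By (4), as $d\to\infty$,
$$\frac{mR}{\log d}\longrightarrow\frac R{(R-1)\log\alpha+\log(\sqrt p/8)}.\tag{7}$$
The right side tends to $1/\log\alpha$ as $R\to\infty$. Now apply Lemma 5. ∎

*Proof of Theorem 1.* The upper bounds are Lemma 3. For achievability, run Algorithm 1 on $G_1$ with $b=\gamma$, no mask, and $\log\alpha>1/\tau$. For large $R$, Lemmas 4 and 6 show that it is correct w.h.p. and meets the budget.

By Lemmas 1(a) and 6, every rate below $1-\Lambda(\alpha,\gamma)$ is achievable. As $\log\alpha\downarrow1/\tau$, this tends to
$$1-\frac\tau2\log\big(\gamma+(1-\gamma)e^{2/\tau}\big)=F(\tau,1),$$
which is the stated expression. Letting $\tau\to\infty$ gives $C_1(\infty)=\gamma$. ∎

*Proof of Theorem 2.* The upper bound on $C_s(\infty)$ is Lemma 3. For achievability, Leah first locates the other nonzero coordinates. She then uses what Chloe missed about them to mask the search for the best arm. Set
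$$k_0=(s-1)\gamma,\qquad b=\min\{\gamma,(1-k_0)^+/2\}.$$
Fix $0<k<\min\{k_0,1\}$, so that also $k<1-2b$. Let $q=\lfloor d^{k/(s-1)}\rfloor$, and take $0<\delta<\gamma-k/(s-1)$.

*Generating keys.* For $j=2,\dots,s$, run Algorithm 1 on $G_j$ with $\gamma$ in place of $b$ and no mask. By Lemma 6, its parameters can be chosen so that it leaks at most $(1-\gamma+\delta)\log d$.

Give every $i\in G_j$ an independent public label $\psi(i)$, uniform on $\{1,\dots,q\}$, and put $\kappa_j=\psi(M_j)$. Leah knows these keys w.h.p., so we may analyze the algorithm with the true keys. The runs are independent of one another and of $M_1$. By Lemma 1(b), at a cost of $o(1)$ in total variation, we may assume that
$$U=(M_1,\kappa_2,\dots,\kappa_s)$$
is uniform on $d^{1+k-o(1)}$ values and independent of everything Chloe has seen so far.

*The masked run.* Run Algorithm 1 on $G_1$ with parameter $b$. Choose $\alpha$ close to one and then $R$ large, so that the leak is at most $(c_b+\delta)\log d$. Divide each round into $s-1$ blocks of $m'=m/(s-1)$ pulls, indexed by $j=2,\dots,s$.

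Choose $q$ vectors $\omega(1),\dots,\omega(q)\in\mathbb R^{m'}$ of norm at most $\frac12\sqrt{pm'}$ and pairwise distance at least $4\sigma\nu^{1-R}\sqrt{m'}$. The volume bound supplies $(\sqrt p\,\nu^{R-1}/(8\sigma))^{m'}$ such vectors. Moreover,
$$\nu=(1-b)\alpha+b/\alpha\ge\alpha^{1-2b}.$$
By (7) and $k<1-2b$, this number exceeds $q$ once $R$ is large enough.

In block $j$ of round $r$, give each $i\in G_j$ the coefficient vector $\nu^{r-1}\omega(\psi(i))/\hat\mu_j$. These coefficients are public. They produce (6) with
$$v=\big(\omega(\kappa_2),\dots,\omega(\kappa_s)\big),\qquad\|v\|\le\tfrac12\sqrt{pm}.$$
By Lemma 4, Leah finds $M_1$. The run depends on the positions only through $U$, and leaks at most $(c_b+\delta)\log d$ about it.

*Chloe's list.* For any candidate $i\in G_1$, Chloe can decode each block of $\nu^{1-R}(\mathbf Z_R-w_R(i))$ to the nearest vector $\omega(\cdot)$. When $i=M_1$, this recovers all the keys w.h.p., because each block of $\mathbf u_R+\boldsymbol\xi_R$ has norm below $2\sigma\sqrt{m'}$.

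A list for $M_1$ therefore yields a list for $U$ of the same size, with the same success probability up to $o(1)$. By Lemma 1(a), every rate below $1+k-c_b-\delta$ is achievable. Letting $\delta\downarrow0$ and $k\uparrow\min\{k_0,1\}$ gives
$$C_s(\infty)\ge\begin{cases}s\gamma,&k_0\le1-2\gamma,\\[2pt] 1-\dfrac{(1-k_0)^2}{4\gamma},&1-2\gamma\le k_0\le1,\\[6pt] 1,&k_0\ge1.\end{cases}$$
Substituting $1-k_0=\gamma+(1-s\gamma)$ gives the stated bound. ∎

## V. Conclusion

Coded arms can protect the best arm from a copycat who sees the entire experiment and measures its outcomes more accurately than the learner. Such a copycat can be denied at most the fraction $\sigma^2/(1+\sigma^2)$ of the parameter's entropy. On sparse instances, hidden feedback attains this fraction, and masking concentrates the resulting uncertainty on the best arm.

Our secrecy guarantees are first-order in $\log d$ and assume sparsity and independent measurement noise. We have not determined the capacity for dense parameters, for finite budgets with $s\ge2$, or for the at most two values $s\ge2$ with $|s-1/\gamma|<1$.

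## Appendix

### A. Proof of Lemma 1

Take the joint density of $(U,\mathsf W)$ relative to counting measure times $Q$. Let $\pi(u,w)$ be this density, set to zero wherever it exceeds $e^\ell/N$. This removes mass $o(1)$. Summing $\pi$ over a list and integrating against $Q$ proves (a).

For (b), let $\pi(w)=\sum_u\pi(u,w)$. Cauchy–Schwarz and the collision bound give
$$\mathbb E_\psi\sum_{x}\Big|\sum_{u:\psi(u)=x}\pi(u,w)-\frac{\pi(w)}q\Big|\le\Big(q\sum_u\pi(u,w)^2\Big)^{1/2}\le\Big(\frac{qe^\ell\pi(w)}N\Big)^{1/2}.$$
By Jensen's inequality, the integral against $Q$ is at most $\sqrt{qe^\ell/N}$. Restoring the removed mass adds $o(1)$. ∎

### B. Proof of Lemma 2

Generate in advance both parties' noise for the $k$th pull of each arm. Fix $\delta\in(0,1)$, and let $n_0=\lfloor2(1-\delta)\mu_1^{-2}\log d\rfloor$. Let $M$ be the coordinate of value $\mu_1$, and let $N$ be the number of times it is pulled.

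Let $P_0$ be the law obtained by changing the mean of arm $M$ to zero. Under $P_0$, given the other positions and Leah's data, $M$ is uniform on $d-s+1$ arms. Hence $P_0(\hat i=M)\le1/(d-s+1)$. Under the true law $P$,
$$\log\frac{dP}{dP_0}=\frac{N\mu_1^2}2+\mu_1\sum_{k\le N}\eta_{M,k}.$$
By Kolmogorov's maximal inequality, outside an event of probability $o(1)$ this is at most $(1-\delta/2)\log d$ whenever $N\le n_0$. Therefore
$$P(\hat i=M,\ N\le n_0)\le\frac{d^{1-\delta/2}}{d-s+1}+o(1)\to0.$$
If $P_e\to0$, it follows that $N>n_0$ w.h.p.

Chloe lists each arm that was pulled at least $n_0$ times and whose first $n_0$ observations average at least $(1-\delta)\mu_1$. The list contains $M$ w.h.p. Each arm of mean zero enters with probability at most
$$\exp\big(-n_0(1-\delta)^2\mu_1^2/(2\sigma^2)\big)=d^{-(1-\delta)^3/\sigma^2+o(1)}.$$
By Markov's inequality, the list has at most $s+d^{1-(1-\delta)^3/\sigma^2+\delta}$ members w.h.p. Chloe discards it if it is longer. Letting $\delta\downarrow0$ proves the lemma. ∎

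### C. Proof of Theorem 3

Run the preliminary round. Since $\mathsf V_0$ depends on $\theta^*$ only through $s$ group indices,
$$I(i^*;\mathsf V_0)\le s\log(B+1)=o(\log d).$$
Values of $\mathsf V_0$ that are not good contribute $o(1)\log K$ to $I(i^*;\mathsf V\mid\mathsf V_0)$. So condition on a good value. Then $i^*$ is a function of $\mathbf M=(M_1,\dots,M_s)$. Fix $\delta>0$ with $\rho+(s_0+1)\delta<s_0\gamma$.

*First stage.* Leah chooses a uniformly random set $J\subset\{1,\dots,s\}$ of size $s_0$. She finds $M_j$ for each $j\in J$ by Algorithm 1 with $b=\gamma$, leaking at most $(1-\gamma+\delta)\log d$ in each run. Let $\mathsf V_1$ be Chloe's view of this stage, including $J$ and the decoy sets.

Reveal the positions in a uniformly random order $j_1,\dots,j_s$. The information about $i^*$ gained at step $t$ is
$$\log n-H(M_{j_t}\mid i^*,M_{j_1},\dots,M_{j_{t-1}}).$$
Averaged over the order, these terms are nondecreasing in $t$, because conditioning reduces entropy. Their sum is at most $\log K$. Hence
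$$I(i^*;\mathsf V_1)\le I\big(i^*;(M_j)_{j\in J}\mid J\big)\le\frac{s_0}s\log K.\tag{8}$$

*Second stage.* Let $q_0=\lceil\log d\rceil$, and let $t_0$ be the least integer for which $q=q_0^{t_0}\ge n^{s-s_0+\delta}$. Then $t_0=o(\log d)$. Give every coordinate in $G_1\cup\dots\cup G_s$ an independent uniform public label $\psi(i)\in\{0,\dots,q_0-1\}^{t_0}$.

Leah plays $t_0$ arms, using the coefficient vector $(\log d)\psi(i)/\mu_j$ for $i\in G_j$. Dividing the rewards by $\log d$ and rounding recovers
$$\Sigma=\sum_j\psi(M_j)$$
w.h.p. Let $\bar\Sigma=\Sigma\bmod q_0$. Two distinct values of $\mathbf M$ give the same $\bar\Sigma$ with probability $1/q$. Leah has only $n^{s-s_0}$ candidates left, so she recovers $\mathbf M$, and hence $\theta^*$, w.h.p.

Chloe's view of this stage can be simulated from $(\psi,\Sigma)$. Using the uniform reference law for $i^*$, the pair $(\mathsf V_1,i^*)$ leaks at most
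$$\ell=s_0(1-\gamma+\delta)\log d+\log K$$
about $\mathbf M$. Our choice of $\delta$ gives $qe^\ell/n^s\to0$. By Lemma 1(b), $\bar\Sigma$ is uniform and independent of $(\psi,\mathsf V_1,i^*)$ up to total variation $o(1)$. Its conditional entropy given these variables is therefore at least $(1-o(1))\log q-\log2$.

Since $\Sigma$ takes at most $s^{t_0}q$ values,
$$I(i^*;\psi,\Sigma\mid\mathsf V_1)\le t_0\log s+\log q-H(\bar\Sigma\mid\psi,\mathsf V_1,i^*)=o(\log d).$$
Together with (8), this proves the theorem. ∎

### D. Proof of Corollary 1

*Norms.* Replace each coded arm $a$ by $k=\lfloor\|a\|^2\rfloor+1$ pulls of $a/\sqrt k$. For either party, the sum of the observations divided by $\sqrt k$ has the original law. The deviations from their average are independent noise. So reliability and security are unchanged.

When the preliminary round is good, the total number of pulls is $O(dB+n\log d)=o(d\log d)$. Let $\hat\theta$ have the values $\hat\mu_j$ at the estimated positions and zeros elsewhere. If the search would exceed $d\log d$ pulls, stop it and set $\hat\theta=0$.

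*Verification.* Put $n_1=\lceil\sqrt{\log d}\rceil$ and $n_2=\lceil64\Delta^{-2}\log d\rceil$.

1. Pull every arm $n_1$ times. Flag arm $i$ if its average differs from $\hat\theta_i$ by at least $\Delta/4$.
2. Test each flagged arm in the same way with $n_2$ fresh pulls.
3. If no arm is flagged twice, output a maximizer of $\hat\theta$. Otherwise, pull every arm $n_2$ more times and output the empirical best.

*Correctness.* Let $\theta^*$ have gap at least $\Delta$. If $\|\hat\theta-\theta^*\|_\infty<\Delta/2$, the maximizer of $\hat\theta$ is correct. Otherwise, fix a coordinate with error at least $\Delta/2$. It is flagged twice with probability at least $1-2e^{-n_1\Delta^2/32}-2d^{-2}$. The fallback in step 3 errs with probability at most $2/d$. These bounds do not depend on $\theta^*$.

*Security.* On the sparse instance, w.h.p. $\hat\theta$ has the correct support and its entries are accurate to $o(1)$. Each nonzero coordinate is then flagged with probability $o(1)$. The zero coordinates are flagged independently, with a common probability $o(1)$, according to Leah's fresh noise. W.h.p. no arm is flagged twice.

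Up to total variation $o(1)$, step 2 therefore shows Chloe an independent random subset of the arms and pure noise. She can simulate this herself.

Her observations in step 1 are pure noise outside $G_1,\dots,G_s$. Inside $G_j$ they depend only on $M_j$. Their log-likelihood ratio against pure noise has mean $n_1\mu_j^2/(2\sigma^2)$ and variance $n_1\mu_j^2/\sigma^2$, so they leak $o(\log d)$. Adding this leak to that of the run on $G_j$ changes none of the rates in the proofs of Theorems 1 and 2. ∎
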